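\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Asymptotic normality of maximal breakdown regression:\\ all nondegenerate laws except the ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2022b) asserted that a certain high breakdown regression estimator is asymptotically normal under rank and moment conditions alone. The assertion fails for that estimator. We determine how much of it any equivariant estimator can achieve. Sampling is i.i.d., the dimension is fixed, the covariates are not concentrated on a hyperplane, and normal limits may be singular.

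We construct a regression, scale and affine equivariant estimator that has the highest possible breakdown point at every sample of full rank. It is root-$n$ asymptotically normal at every law except the \emph{ties}, an explicit class of laws divided evenly between two exact fits. No moment, density, symmetry or uniqueness condition is needed. At a tie, no equivariant estimator with this breakdown point is consistent. Normality at all laws, ties included, is attainable with a breakdown point at most $s_n/n$ below the maximum if and only if $s_n/\sqrt n\to\infty$. Away from the ties the bootstrap is consistent, and the efficiency at the normal model can be made arbitrarily close to one. The construction is explicit, but it is not a practical algorithm.

\bigskip
\noindent{\bf Key words and phrases:} breakdown point, depth trimming, exact fit, robust regression, sequential resampling, asymptotics.

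\medskip
\noindent{\bf Running title:} Asymptotic normality at maximal breakdown
\end{abstract}

\section{Introduction}

Linear regression relates a response $y$ to a covariate vector $x\in\R^{p-1}$ through
\begin{equation}\label{model}
y=w'\beta_0+e,\qquad w=(1,x')',
\end{equation}
where a prime denotes transposition and $p\ge1$ is fixed. We write $z=(w',y)'$. A sample is $Z^{(n)}=(z_1,\dots,z_n)$, its empirical law is $P_n$, and its residuals are $r_i(\beta)=y_i-w_i'\beta$. An estimator or functional is \emph{equivariant} if replacing $(w,y)$ by $(A'w,\,cy+w'b)$, with $A$ nonsingular, changes its value $\beta$ into $A^{-1}(c\beta+b)$. Here $b$, $c$ and $A$ express regression, scale and affine equivariance.

One bad observation can move the least squares (LS) estimator arbitrarily far. The replacement breakdown point (RBP) of Donoho and Huber (1983) is the smallest fraction of a sample that must be replaced to make an estimator unbounded. Let $d(Z^{(n)})$ be the least number of observations whose removal leaves vectors $w_i$ that do not span $\R^p$. The sample has \emph{full rank} if $d(Z^{(n)})>0$. At such a sample every regression equivariant estimator satisfies
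\begin{equation}\label{bound}
\mathrm{RBP}\le \frac1n\Big\lfloor\frac{d(Z^{(n)})+1}{2}\Big\rfloor
\end{equation}
(Davies and Gather (2005), Theorem 3.2 and Section 4.3). For a design in general position this is the familiar $(\lfloor (n-p)/2\rfloor+1)/n$ of Rousseeuw and Leroy (1987).

Many estimators have a breakdown point close to one half. They include the least median of squares (LMS) and least trimmed squares (LTS) estimators (Rousseeuw (1984)), S-estimators (Rousseeuw and Yohai (1984)), MM-estimators (Yohai (1987)) and $\tau$-estimators (Yohai and Zamar (1988)). Their limit theory requires a nonconvex population criterion to have a unique minimizer. This is an awkward requirement for procedures meant to be used when the law of the data is unknown.

Zuo (2022a) introduced the least sum of squares of trimmed residuals (LST) estimator; see also Zuo and Zuo (2023). For a constant $\alpha\ge1$ it minimizes
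\[
Q^n(\beta)=\frac1n\sum_{i=1}^n r_i^2(\beta)\,\one\big(|r_i(\beta)-\mathrm{Med}_j\,r_j(\beta)|\le\alpha\,\mathrm{MAD}_j\,r_j(\beta)\big),
\]
where Med is the median and MAD the median absolute deviation. Theorem 3.2 of Zuo (2022b) states that the LST is asymptotically normal provided that two Gram matrices are invertible and $x$ has finite second moments. The argument treats the indicator as constant in $\beta$ and concludes that the criterion is convex. The next example shows that the conclusion fails.

\begin{example}\label{ex}
Let $y=\zeta x+\sigma\xi$, where $x$ and $\xi$ are standard normal, $\zeta$ is a fair sign, and the three are independent. This is model \eqref{model} with $\beta_0=0$ and errors that are symmetric given $x$. The law has a smooth positive density and all moments. Theorems 2.3 and 3.2 of Zuo (2022b) would make the LST root-$n$ consistent for $0$.

If the LST converged to $0$, the empirical law of its residuals would converge to $\cN(0,1+\sigma^2)$. Its criterion value would then converge to $(1+\sigma^2)c_\alpha$, where $c_\alpha>0$ does not depend on $\sigma$. At $\beta=(0,1)'$ the residual law is $\frac12\cN(0,\sigma^2)+\frac12\cN(0,4+\sigma^2)$, and the limit of $Q^n(\beta)$ is at most $\alpha^2$ times the squared MAD of this law. That MAD tends to zero with $\sigma$. So for small $\sigma>0$ the LST does not converge to $0$. By the symmetry $y\mapsto-y$, no equivariant version of it converges to any other constant. The same argument applies to the LMS and to the LTS with half of the sample retained. \hfill$\blacksquare$
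\end{example}

The goal behind the assertion remains natural. \emph{Can an equivariant estimator have the highest breakdown point and be asymptotically normal whatever the law of the data?} This article answers that question.

Call a law $P$ \emph{nondegenerate} if $P(w'u=0)<1$ for all $u\ne0$. Call an estimator $\tb_n$ \emph{asymptotically normal at $P$} if, under i.i.d.\ sampling from $P$, $\sqrt n(\tb_n-\theta)$ converges in law to $\cN(0,\Sigma)$ for some $\theta$ and $\Sigma$. Singular $\Sigma$ must be allowed, since the data may lie exactly on a hyperplane. For integers $s_n\ge0$, say that $\tb_n$ has \emph{shortfall at most $s_n$} if its RBP is at most $s_n/n$ below the bound \eqref{bound} at every sample of full rank. Equivalently, it stays bounded under $j$ replacements whenever
\begin{equation}\label{short}
2(j+s_n)<d(Z^{(n)}).
\end{equation}
The answer involves a small class of laws that we call \emph{ties} (Definition \ref{deftie}). When $x$ has a density, a tie is a law that puts mass exactly $1/2$ on each of two regression hyperplanes. Example \ref{ex} is a tie for $\sigma=0$ and for no other $\sigma$. We prove the following.
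\begin{itemize}
\item[(A)] There is an equivariant estimator with shortfall zero that is asymptotically normal at every nondegenerate law other than the ties (Theorems \ref{thbp} and \ref{thclt}).
\item[(B)] If $\liminf s_n/\sqrt n<\infty$, then every regression and scale equivariant estimator with shortfall at most $s_n$ is inconsistent at every tie (Theorem \ref{thneg}).
\item[(C)] If $s_n/\sqrt n\to\infty$, then some equivariant estimator with shortfall at most $s_n$ is asymptotically normal at every nondegenerate law (Theorem \ref{thall}).
\end{itemize}
Thus the largest possible domain of asymptotic normality is identified for every sequence $s_n$, and a single estimator attains it. The estimators in (A) and (C) are centered at $\beta_0$ whenever the errors are symmetric given $x$.

The closest earlier results known to us are these. On the real line, smoothly trimmed means are asymptotically normal at every law, with a breakdown point below one half (Stigler (1974), Boos (1979)). Davies (1998) constructed locally uniformly linearizable high breakdown functionals of univariate location and scale. Salibian-Barrera and Zamar (2004) obtained uniform normality of location MM-estimators on contamination neighborhoods of limited size. Dudley, Sidenko and Wang (2009) proved that the $t$-functionals of location and scatter are smooth on a dense open set of laws, but their breakdown point decreases with the dimension. In regression, Davies (1993) gave a high breakdown functional that is Lipschitz at models with normal errors. M\"uller (1995) and Mili and Coakley (1996) attained breakdown bounds for designs not in general position by tuning the trimming to the design. The instability that accompanies exact fitting, which drives (B), is discussed by Hettmansperger and Sheather (1992) and Ellis (1998).

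Our estimator resamples observations one at a time until a trimmed LS fit passes a safety check. It then takes a depth-weighted mean of the law of that fit. Several ingredients have precedents. Robust aggregation of resampled estimates appears in B\"uhlmann (2003), and depth-weighted means in Zuo, Cui and He (2004). Checking an efficient fit against a robust one appears in Davies (1993) and He and Wang (1996). The stopping rule is in the spirit of tests of power one (Robbins (1970)). Nacu and Peres (2005) showed, for coin tossing, that fast stopping makes the output law depend smoothly on the input law. The main work here is to find a check that gives the exact breakdown bound at every design and still stops quickly at every law except a tie.

Section 2 defines the estimator and proves its existence, equivariance and robustness. Section 3 treats asymptotic normality. Section 4 deals with efficiency and bootstrap inference, and Section 5 contains concluding remarks.

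\section{The estimator and its preliminary properties}

\subsection{Margins and ties}

A hyperplane means a linear hyperplane of $\R^{p+1}$. It is either vertical, $\{w'u=0\}$, or of the form $H_\beta=\{y=w'\beta\}$. For a law $P$ of $z$ and a Borel set $A$ put
\[
d_P(A)=\inf_{u\ne0}P\big(A\cap\{w'u\neq0\}\big),\qquad \mu_P(A)=d_P(A)-P(A^c),\qquad d_P=d_P(\R^{p+1}).
\]
We call $\mu_P(A)$ the \emph{margin} of $A$. By Fatou's lemma, $u\mapsto P(w'u\ne0)$ is lower semicontinuous on the unit sphere. So the class $\cP$ of nondegenerate laws is $\{P:d_P>0\}$.

For a list $z_1,\dots,z_m$ and a set $G\subset[m]=\{1,\dots,m\}$, the counting versions are
\[
d(G)=\min_{u\ne0}\#\{i\in G:w_i'u\ne0\},\qquad \mu(G)=d(G)-|G^c|.
\]
The set $G$ has full rank if $d(G)>0$. Note that $d(Z^{(n)})=n\,d_{P_n}$.

\begin{definition}\label{deftie}
For $P\in\cP$ let $\cB(P)=\{\beta:\mu_P(H_\beta)\ge0\}$. The law $P$ is a \emph{tie} if $\cB(P)$ has at least two elements.
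\end{definition}

\begin{lemma}\label{lemmar}
\begin{itemize}
\item[(i)] For all $G_1,G_2,G\subset[m]$,
\begin{equation}\label{key}
2d(G_1\cap G_2)\ge\mu(G_1)+\mu(G_2)+2|G_1^c\cap G_2^c|,\qquad 2d(G)\ge d([m])+\mu(G).
\end{equation}
The same inequalities hold with $d_P,\mu_P,P$ in place of $d,\mu,|\cdot|$.
\item[(ii)] For $P\in\cP$ the set $\cB(P)$ is finite. There is $\gamma_0>0$ such that every hyperplane $H$ with $\mu_P(H)\ge-\gamma_0$ equals $H_\beta$ for some $\beta\in\cB(P)$.
\item[(iii)] If $\beta_1\ne\beta_2$ belong to $\cB(P)$, then both hyperplanes have margin zero, $P(H_{\beta_1}\cup H_{\beta_2})=1$, and $P(H_{\beta_1})=P(H_{\beta_2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $d(G_1\cap G_2)\ge d(G_1)-|G_1\setminus G_2|=d(G_1)-|G_2^c|+|G_1^c\cap G_2^c|$. Add the same inequality with the indices exchanged. Taking $G_2=[m]$ gives the second assertion. The proof for laws is identical.

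(ii) If $\mu_P(H)\ge-d_P/2$, then $d_P(H)\ge d_P/4$ by (i), so $H$ is not vertical. It suffices to show that there are only finitely many such $H$. Otherwise there is a sequence $H_l$ of them whose unit normals converge to the normal of a hyperplane $H_\infty$, with $H_l\ne H_\infty$. Each point outside $H_\infty$ lies in only finitely many $H_l$, so $P(H_l\setminus H_\infty)\to0$. The subspace $H_l\cap H_\infty$ has dimension $p-1$, so its vectors $w$ do not span $\R^p$ and $d_P(H_l\cap H_\infty)=0$. Hence $d_P(H_l)\le P(H_l\setminus H_\infty)\to0$, a contradiction.

(iii) Put $u=\beta_1-\beta_2$. A point of $H_{\beta_1}$ lies in $H_{\beta_2}$ exactly when $w'u=0$. So $d_P(H_{\beta_1}\cap H_{\beta_2})=0$, and the three nonnegative terms on the right of the first inequality in \eqref{key} vanish. Also $P(H_{\beta_1}^c)=d_P(H_{\beta_1})\le P(H_{\beta_1}\setminus H_{\beta_2})\le P(H_{\beta_2}^c)$. The reverse inequality follows by symmetry.
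\end{proof}

\begin{remark}
A law that is not carried by two hyperplanes is never a tie. If $x$ has a density, or if $p=1$, then $\mu_P(H_\beta)=2P(H_\beta)-1$, which gives the description of ties in the introduction. For $p=1$ the ties are the two-point laws with equal masses. \hfill$\blacksquare$
\end{remark}

We need two probabilistic tools. Let $\Delta(P,Q)$ be the supremum of $|P(C)-Q(C)|$ over the sets $C$ of the forms $H$, $\{w'u\ne0\}$ and $H\cap\{w'u\ne0\}$, where $H$ is a hyperplane. Then
\begin{equation}\label{lip}
|d_P-d_Q|\le\Delta(P,Q),\quad |d_P(H)-d_Q(H)|\le\Delta(P,Q),\quad |\mu_P(H)-\mu_Q(H)|\le2\Delta(P,Q).
\end{equation}
These sets form a Vapnik--\v Cervonenkis class, of dimension $v_p$ say. Hence, for every law $P$,
\begin{equation}\label{vc}
\Pr\big(\Delta(P_m,P)>t\big)\le8(m+1)^{v_p}e^{-mt^2/32},\qquad E\,\Delta(P_m,P)\le C_p\,m^{-1/2}.
\end{equation}
See Devroye, Gy\"orfi and Lugosi (1996), Chapters 12 and 13, and van der Vaart and Wellner (1996), Theorem 2.14.1.

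We say that events indexed by $m$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability at most $Ce^{-cm}$ for some $C,c>0$. In proving such a statement we may assume that $m$ is large. The second tool takes the place of all moment and density assumptions.

\begin{lemma}\label{lemcov}
Let $V_1,V_2,\dots$ be i.i.d.\ random vectors in $\R^q$ and let $\gamma>0$. There is $\delta>0$ such that the following holds w.o.p. For every unit vector $v$ there is a unit vector $u$ with
\[
\#\{i\le m:\ V_i'u\ne0,\ |V_i'v|<\delta\}\le\gamma m .
\]
\end{lemma}

\begin{proof}
For each unit vector $u$ choose $\delta_u>0$ so small that $E_u=\{V:0<|V'u|\le\delta_u(1+\|V\|)\}$ has probability at most $\gamma/2$. If $\|v-u\|<\delta_u$, $V'u\ne0$ and $V\notin E_u$, then $|V'v|\ge|V'u|-\delta_u\|V\|>\delta_u$. Cover the sphere by finitely many of the balls $\{\|v-u\|<\delta_u\}$, and let $\delta$ be the least of their radii. By Hoeffding's inequality, w.o.p.\ each of the corresponding sets $E_u$ contains at most $\gamma m$ of $V_1,\dots,V_m$.
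\end{proof}

\subsection{Sequential trimming and depth weighting}

Fix a twice continuously differentiable function $h:\R\to[0,1]$ with $h=1$ on $(-\infty,1/4]$ and $h=0$ on $[1/2,\infty)$. Denote its derivative by $\dot h$. Fix an integer $k\ge8(p+1)$, and then an integer $m_0$ so large that
\begin{equation}\label{m0}
9\sum_{m\ge m_0}(m+1)^{v_p}e^{-\sqrt m/288}\le\frac1{12k}.
\end{equation}
These choices depend on neither the sample size nor the law of the data.

\medskip\noindent\textbf{Sequential trimming.}
Let $z_1,z_2,\dots$ be an infinite sequence. At stage $m$ we look at its first $m$ terms. A set $G\subset[m]$ is \emph{admissible} if $\mu(G)>-m^{3/4}$. The set $[m]$ is always admissible. Put
\[
S(G)=\min_\beta\sum_{i\in G}r_i^2(\beta),
\]
and call an admissible set \emph{optimal} if it minimizes $S$ among admissible sets. A vector $\beta$ is \emph{certified} if
\begin{equation}\label{cert}
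\{i\in G:\ r_i^2(\beta)\le S(G)\}\ \text{ has full rank for every admissible }G .
\end{equation}
The admissible sets are those that might be the uncontaminated part of the list. A certified vector is under control whichever of them is that part.

The \emph{candidate} at stage $m_0$ is the LS fit to $[m_0]$. At a stage $m>m_0$ it is the LS fit to the lexicographically first optimal set. There is no candidate if the set in question lacks full rank. Let $\tau$ be the first stage $m\ge m_0$ with a certified candidate, and let $B$ be that candidate. Put $B=0$ if $\tau=\infty$. For any law $P$, let $\nu_P$ be the law of $B$ when $z_1,z_2,\dots$ are i.i.d.\ from $P$.

\medskip\noindent\textbf{Depth weighting.}
For $b,b_1,\dots,b_k\in\R^p$ define the leverage
\[
\ell(b;b_1,\dots,b_k)=\max_f\frac{f(b)^2}{f(b)^2+\sum_{j=1}^kf(b_j)^2}\in[0,1],
\]
where $f$ ranges over the affine functions on $\R^p$ and $0/0=0$. For a law $\nu$ on $\R^p$ define the outlyingness $\Omega$, the total weight $a$ and the depth-weighted mean $L$ by
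\begin{gather*}
\Omega(b,\nu)=\int\ell(b;b_1,\dots,b_k)\,d\nu^k,\qquad a(\nu)=\int h(\Omega(b,\nu))\,\nu(db),\\
L(\nu)=\frac1{a(\nu)}\int b\,h(\Omega(b,\nu))\,\nu(db).
\end{gather*}

\begin{lemma}\label{lemL}
For every law $\nu$ on $\R^p$ we have $a(\nu)\ge1/2$. If $R>0$ and $\nu(\|b\|>R)\le1/(4k)$, then $\Omega(b,\nu)\ge1/2$ for $\|b\|\ge\sqrt{2k}\,R$. Consequently $L(\nu)$ is always well defined, and $\|L(\nu)\|\le\sqrt{2k}\,R$ for such an $R$. The functional $L$ commutes with nonsingular affine maps.
\end{lemma}

\begin{proof}
The leverage is the first diagonal entry of the orthogonal projection of $\R^{k+1}$ onto the space of vectors $(f(b),f(b_1),\dots,f(b_k))$. This projection has trace at most $p+1$. By exchangeability, $\int\Omega(b,\nu)\,\nu(db)\le(p+1)/(k+1)\le1/8$. Markov's inequality gives $a(\nu)\ge\nu(\Omega\le1/4)\ge1/2$.

With $\nu^k$-probability at least $3/4$, all $\|b_j\|\le R$. On that event, for $\|b\|\ge\sqrt{2k}R$, the function $f(c)=b'c/\|b\|$ shows that $\ell\ge\|b\|^2/(\|b\|^2+kR^2)\ge2/3$. So $\Omega(b,\nu)\ge1/2$. The last assertion holds because $\ell$ is affine invariant.
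\end{proof}

\begin{definition}
For $P\in\cP$, let $T(P)=L(\nu_P)$ if $P$ is not a tie, and let $T(P)$ be the average of the finite set $\cB(P)$ if $P$ is a tie. The estimator is $\hb_n=T(P_n)$.
\end{definition}

So $\hb_n$ is a uniquely defined, nonrandomized function of any sample of full rank. Its value at other samples is immaterial, since under any $P\in\cP$ they have probability tending to zero.

\subsection{Termination, equivariance, Fisher consistency and breakdown point}

Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. When $\TV(P,Q)\le\ep$ we use a \emph{coupling}: i.i.d.\ pairs $(z_i^\circ,z_i)$ with $z_i^\circ\sim P$, $z_i\sim Q$ and $\Pr(z_i\ne z_i^\circ)\le\ep$. Let $P_m^\circ$ be the empirical law of $z_1^\circ,\dots,z_m^\circ$. If $z_i=z_i^\circ$ for all $i\in G$, then the margin of $G$ in the list $z_1,\dots,z_m$ satisfies
\begin{equation}\label{clean}
\mu(G)\ge m\big(d_P-\Delta(P^\circ_m,P)\big)-2|G^c| .
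\end{equation}

\begin{lemma}\label{lembdd}
Let $P\in\cP$ and $0\le\ep<d_P/2$. There are $R_0,C,c>0$, depending only on $P$ and $\ep$, with the following property. Under sampling from any $Q$ with $\TV(P,Q)\le\ep$, with probability at least $1-Ce^{-cm}$, every optimal set at stage $m$ has full rank and an LS fit of norm at most $R_0$.
\end{lemma}

\begin{proof}
Put $\gamma=(d_P-2\ep)/10$ and choose $K$ with $P(|y|>K)\le\gamma$. In the coupling let $G_1=\{i\le m:z_i=z_i^\circ,\ |y_i^\circ|\le K\}$. The following hold w.o.p., uniformly in $Q$: $|G_1^c|\le(\ep+2\gamma)m$, $\Delta(P_m^\circ,P)\le\gamma$, and the conclusion of Lemma \ref{lemcov} for $V_i=w_i^\circ$. By \eqref{clean}, $\mu(G_1)\ge5\gamma m$, so $G_1$ is admissible.

Let $G$ be optimal. Then $S(G)\le S(G_1)\le K^2m$. By \eqref{key}, the set $I=G\cap G_1$ has $d(I)\ge(5\gamma m-m^{3/4})/2\ge2\gamma m$ for large $m$. In particular $G$ has full rank. By Lemma \ref{lemcov}, each unit vector $v$ has $|w_i'v|\ge\delta$ for at least $\gamma m$ indices $i\in I$. The LS fit $\beta$ to $G$ therefore satisfies
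\[
\delta\sqrt{\gamma m}\,\|\beta\|\le\Big(\sum_{i\in I}(w_i'\beta)^2\Big)^{1/2}\le\Big(\sum_{i\in I}y_i^2\Big)^{1/2}+S(G)^{1/2}\le2K\sqrt m .\qedhere
\]
\end{proof}

The next theorem shows why the ties are the only exceptional laws.

\begin{theorem}\label{thstop}
Let $P\in\cP$ not be a tie, and sample from $P$.
\begin{itemize}
\item[(i)] There are $C,c>0$, depending only on $P$, such that $\Pr(\tau>m)\le Ce^{-cm}$ for all $m>m_0$.
\item[(ii)] If $\cB(P)$ is empty, then for each $R$, w.o.p.\ every $\beta$ with $\|\beta\|\le R$ is certified at stage $m$.
\end{itemize}
\end{theorem}

\begin{proof}
W.o.p.\ $d([m])\ge3d_Pm/4$, and then \eqref{key} gives
\begin{equation}\label{thick}
d(G)\ge d_Pm/4\quad\text{for every admissible }G .
\end{equation}
If $P(H_\beta)=1$ for some $\beta$, the candidate is then $\beta$, all its residuals vanish, and it is certified. So assume that there is no such $\beta$.

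Choose $0<\gamma\le\gamma_0/7$. If $\cB(P)=\{\beta_*\}$, require also that $6\gamma\le P(H_{\beta_*}^c)$. Take $\delta$ from Lemma \ref{lemcov} for $V_i=z_i$. We work on the event where the conclusion of that lemma holds, \eqref{thick} holds, and $\Delta(P_m,P)\le\gamma$. Call an admissible set \emph{tight} if $S(G)\le\gamma\delta^2m$.

\emph{Step 1: any two tight sets have an intersection of full rank.} Let $G$ be tight with LS fit $\beta$, and let $v$ be the unit vector in the direction $(-\beta',1)'$. Since $|z_i'v|\le|r_i(\beta)|$, at most $\gamma m$ indices in $G$ have $|z_i'v|\ge\delta$. Lemma \ref{lemcov} therefore provides a hyperplane $H=u^\perp$ such that $J=\{i\le m:z_i\in H\}$ satisfies $|G\setminus J|\le2\gamma m$. Hence
\[
\mu(J)\ge\mu(G)-4\gamma m\ge-5\gamma m
\]
for large $m$. By \eqref{lip}, $\mu_P(H)\ge-7\gamma\ge-\gamma_0$. Lemma \ref{lemmar}(ii) shows that $H=H_{\beta_*}$ for some $\beta_*\in\cB(P)$. In particular there is no tight set when $\cB(P)$ is empty.

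Since $P$ is not a tie, all tight sets lead to the same $H$ and the same $J$. For tight sets $G_1,G_2$ we get
\[
|G_1^c\cap G_2^c|\ge|J^c|-4\gamma m\ge\big(P(H^c)-5\gamma\big)m\ge\gamma m .
\]
By \eqref{key}, $d(G_1\cap G_2)\ge\gamma m-m^{3/4}>0$.

\emph{Step 2: bounded vectors pass the check for all sets that are not tight.} Given $R$, choose $K$ with $P(|y|+R\|w\|>K)\le d_P/8$. W.o.p.\ fewer than $d_Pm/4$ indices have $|y_i|+R\|w_i\|>K$. By \eqref{thick}, removing them from an admissible $G$ leaves a set of full rank. If $G$ is not tight and $\|\beta\|\le R$, each remaining index satisfies $r_i^2(\beta)\le K^2\le\gamma\delta^2m<S(G)$ for large $m$. Together with Step 1, this proves (ii).

\emph{Step 3.} Let $m>m_0$, and let $\beta$ be the candidate, fitted to the optimal set $\widehat G$. By Lemma \ref{lembdd} with $\ep=0$, w.o.p.\ it exists and $\|\beta\|\le R_0$. Step 2 verifies \eqref{cert} for the sets that are not tight. If $G$ is tight, so is $\widehat G$. By Step 1 the set $G\cap\widehat G$ has full rank, and on it $r_i^2(\beta)\le S(\widehat G)\le S(G)$. So the candidate is certified w.o.p. None of the constants involves $m_0$.
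\end{proof}

\begin{theorem}\label{theq}
The functional $T$ is equivariant. If $P\in\cP$ follows \eqref{model} and $(x,-e)$ has the same law as $(x,e)$, then $T(P)=\beta_0$.
\end{theorem}

\begin{proof}
Consider a transformation with $c\ne0$. It preserves ranks and margins, and it multiplies squared residuals at corresponding vectors by $c^2$. So it preserves $\tau$ and the class of ties. It acts by $\beta\mapsto A^{-1}(c\beta+b)$ on $\cB(P)$, and also on $B$ when $\tau<\infty$. Now use Theorem \ref{thstop} and Lemma \ref{lemL}. Under the symmetry assumption, $P$ is invariant under $y\mapsto2w'\beta_0-y$, so $T(P)=2\beta_0-T(P)$. The special case $e=0$ gives equivariance for $c=0$.
\end{proof}

\begin{theorem}\label{thbp}
For every $P\in\cP$ and $0\le\ep<d_P/2$,
\[
\sup\{\|T(Q)\|:\ \TV(P,Q)\le\ep\}<\infty .
\]
Consequently $\hb_n$ attains the bound \eqref{bound} at every sample of full rank.
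\end{theorem}

\begin{proof}
Every such $Q$ has $d_Q\ge d_P-\ep>0$. Take $R_0,C,c$ from Lemma \ref{lembdd}.

Suppose first that $Q$ is a tie, and let $\beta\in\cB(Q)$. Under sampling from $Q$, the set $\{i\le m:z_i\in H_\beta\}$ has margin at least $-2m\Delta(Q_m,Q)$. By \eqref{vc} it is admissible with probability tending to one. It is then optimal, because its value of $S$ is zero. Lemma \ref{lembdd} forces $\|\beta\|\le R_0$, so $\|T(Q)\|\le R_0$.

Now suppose that $Q$ is not a tie. We use the coupling and discard three events, each of probability at most $1/(12k)$.

First choose $m_1\ge m_0$ with $\sum_{m>m_1}Ce^{-cm}\le1/(12k)$, and discard the event that the conclusion of Lemma \ref{lembdd} fails for some $m>m_1$. Outside it, $\|B\|\le R_0$ whenever $\tau>m_1$.

Next let $G_0(m)=\{i\le m:z_i=z_i^\circ\}$ and $t=m^{-1/4}/3$. If $\Delta(P_m^\circ,P)\le t$ and $|G_0(m)^c|\le(\ep+t)m$, then \eqref{clean} gives $\mu(G_0(m))>-3tm=-m^{3/4}$. By \eqref{vc}, Hoeffding's inequality and \eqref{m0}, the probability that $G_0(m)$ is inadmissible for some $m\ge m_0$ is at most $1/(12k)$. Discard this event too.

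If now $\tau\le m_1$, apply \eqref{cert} to $G_0(\tau)$. It yields $p$ indices $i\le m_1$ with linearly independent $w_i^\circ$ and
\[
|y_i^\circ-(w_i^{\circ})'B|\le Y,\qquad Y^2=\sum_{l\le m_1}(y_l^\circ)^2 .
\]
Hence $\|B\|\le2\sqrt p\,Y\max_W\|W^{-1}\|$, where $W$ ranges over the nonsingular $p\times p$ matrices with rows among $w_1^\circ,\dots,w^\circ_{m_1}$, and an empty maximum is zero. This bound is a finite random variable whose law does not depend on $Q$. Choose $R\ge R_0$ so that it exceeds $R$ with probability at most $1/(12k)$, and discard that event.

We have shown that $\nu_Q(\|b\|>R)\le1/(4k)$, with $R$ independent of $Q$. Lemma \ref{lemL} gives $\|T(Q)\|\le\sqrt{2k}R$.

For the last assertion take $P=P_n$. Replacing $j<d(Z^{(n)})/2$ observations moves $P_n$ by at most $j/n<d_{P_n}/2$ in total variation.
\end{proof}

\begin{remark}
The value $d_P/2$ is the upper bound of Davies (1993, Theorem 3.1) for the breakdown point of a regression equivariant functional. One functional thus attains it in total variation at all designs simultaneously, including discrete ones. \hfill$\blacksquare$
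\end{remark}

\section{Asymptotic normality}

\subsection{Laws that are not ties}

In this subsection $P\in\cP$ is not a tie, the data are i.i.d.\ from $P$, and $\nu=\nu_P$. We treat the estimator and its bootstrap version together. Let $F_n=\sum_{i=1}^n\pi_i\delta_{z_i}$ be either $P_n$ or the empirical law $P_n^*$ of a bootstrap sample. In both cases the weights $\pi_i$ are independent of the data, and $\omega=\sum_i\pi_i^2$ satisfies $E\omega\le2/n$. Put $\nu_n=\nu_{F_n}$ and $\epsilon_n=(\log n)^3/n$.

For a bounded Borel function $g$ on $\R^p$ with $\nu g=0$ define
\begin{equation}\label{Psi}
(\Psi g)(z)=\sum_{i\ge1}E\,[\,g(B)\mid z_i=z\,].
\end{equation}
Here the sequential rule is run on an i.i.d.\ sequence from $P$ whose $i$th term is set to $z$. Changing $z_i$ does not change $B$ on $\{\tau<i\}$. So the $i$th summand is bounded by $2\|g\|_\infty\Pr(\tau\ge i)$. By Theorem \ref{thstop}, $\Psi g$ is bounded, and $P\Psi g=0$.

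\begin{lemma}\label{lemlin}
Let $f$ be a bounded Borel function on $(\R^p)^j$. With $B_1,\dots,B_j$ i.i.d.\ from $\nu$, put $f^{(1)}(b)=\sum_{l=1}^j\{E[f(B_1,\dots,B_j)\mid B_l=b]-\nu^jf\}$. Then
\[
\nu_n^jf=\nu^jf+F_n\Psi f^{(1)}+O_p(\epsilon_n).
\]
\end{lemma}

\begin{proof}
Assume that $|f|\le1$. By Theorem \ref{thstop} we can choose $M=O(\log n)$ with $\sum_{m\ge M}\Pr(\tau>m)=O(n^{-2})$. Put $K=jM$. Define $\phi(z_1,\dots,z_K)$ by splitting its arguments into $j$ blocks of length $M$, computing $B\one(\tau\le M)$ on each block, and applying $f$. For any law $F$,
\[
|\nu_F^jf-F^K\phi|\le2jF^M(\tau>M).
\]
For $F=P$ this is $O(n^{-2})$. Drawing from $F_n$ means drawing indices independently with probabilities $\pi_i$. Given the weights, $M$ indices contain a repetition with probability at most $M^2\omega/2$. Distinct indices produce i.i.d.\ observations from $P$. Hence $E\,F_n^M(\tau>M)\le\Pr(\tau>M)+M^2/n$. It therefore suffices to expand $F_n^K\phi$.

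We use the projection of Hoeffding (1948). Put $\phi_l(z)=E[\phi\mid z_l=z]-P^K\phi$ and
\[
\rho(z_1,\dots,z_K)=\phi(z_1,\dots,z_K)-P^K\phi-\sum_{l=1}^K\phi_l(z_l).
\]
Then $|\rho|\le2K+2$, $P^K\rho^2\le1$, and $\rho$ has mean zero given any one argument. A term by term comparison with \eqref{Psi} gives
\[
P\Big|\sum_{l=1}^K\phi_l-\Psi f^{(1)}\Big|\le C_j\Big(M\Pr(\tau>M)+\sum_{i>M}\Pr(\tau\ge i)\Big)=o(1/n).
\]
So $F_n\sum_l\phi_l=F_n\Psi f^{(1)}+o_p(1/n)$, and it remains to bound $F_n^K\rho$.

Condition on the weights. The quantity $F_n^K\rho$ is the average of $\rho(z_{I_1},\dots,z_{I_K})$ over a random index tuple $I$. Tuples with a repetition contribute at most $(K+1)K^2\omega$ in absolute value. For two tuples without repetitions, the expected product of the two values of $\rho$ is at most one. It is zero unless the tuples share at least two indices. For two independent tuples this happens with probability at most $K^4\omega^2$. So the contribution of the tuples without repetitions has second moment at most $K^4\omega^2$. Altogether,
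\[
E|F_n^K\rho|\le(K+2)K^2E\omega=O(\epsilon_n).\qedhere
\]
\end{proof}

For any law $\nu$ on $\R^p$, abbreviate $\Omega(\cdot,\nu)$ to $\Omega$ and define
\begin{equation}\label{lambda}
\begin{split}
a(\nu)\,\lambda_\nu(b)={}&(b-L(\nu))\,h(\Omega(b))\\
&+k\int(c-L(\nu))\,\dot h(\Omega(c))\Big\{\int\ell(c;b,b_2,\dots,b_k)\,d\nu^{k-1}-\Omega(c)\Big\}\,\nu(dc).
\end{split}
\end{equation}
This function has $\nu$-mean zero. By Lemma \ref{lemL} it is bounded, uniformly over any tight family of laws $\nu$.

\begin{theorem}\label{thclt}
Let $P\in\cP$ not be a tie, and put $\psi_P=\Psi\lambda_{\nu_P}$. Then $\psi_P$ is bounded, $P\psi_P=0$, and
\begin{equation}\label{expansion}
T(F_n)-T(P)=F_n\psi_P+O_p\big((\log n)^3/n\big)
\end{equation}
for $F_n=P_n$ and for $F_n=P_n^*$. In particular,
\[
\sqrt n\,\big(\hb_n-T(P)\big)\xrightarrow{d}\cN(0,\Sigma_P),\qquad \Sigma_P=P\,\psi_P\psi_P' .
\]
\end{theorem}

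\begin{proof}
By \eqref{vc}, applied conditionally in the bootstrap case, $\Delta(F_n,P)\to0$ in probability. By \eqref{lip} and Lemma \ref{lemmar}(ii), with probability tending to one $F_n\in\cP$ and $\cB(F_n)\subset\cB(P)$. Then $F_n$ is not a tie, and $T(F_n)=L(\nu_n)$.

Choose $R>0$ with $\nu(\|b\|>R)<1/(4k)$. By Lemma \ref{lemlin}, the same inequality holds for $\nu_n$ with probability tending to one. On that event both $h(\Omega(b,\nu))$ and $h(\Omega(b,\nu_n))$ vanish outside the ball $D=\{\|b\|\le\sqrt{2k}R\}$.

Write $\Omega(b)=\Omega(b,\nu)$, and let $g$ be a bounded Borel function. Taylor's formula for $h$ gives
\[
\Big|\int g(b)\,h(\Omega(b,\nu_n))\,\nu_n(db)-\nu_n^{k+1}f_g\Big|\le C\int\{\Omega(b,\nu_n)-\Omega(b)\}^2\,\nu_n(db)=C\,\nu_n^{2k+1}f_*,
\]
where
\begin{align*}
f_g(b,b_1,\dots,b_k)&=g(b)\big[h(\Omega(b))+\dot h(\Omega(b))\{\ell(b;b_1,\dots,b_k)-\Omega(b)\}\big],\\
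f_*(b,b_1,\dots,b_{2k})&=\{\ell(b;b_1,\dots,b_k)-\Omega(b)\}\{\ell(b;b_{k+1},\dots,b_{2k})-\Omega(b)\}.
\end{align*}
Given $b$, the two factors of $f_*$ are independent and have mean zero under $\nu$. Fixing one of the $b_l$ affects only one factor. Hence $\nu^{2k+1}f_*=0$ and $f_*^{(1)}=0$. Lemma \ref{lemlin}, applied to $f_*$ and to $f_g$, now yields
\[
\int g(b)\,h(\Omega(b,\nu_n))\,\nu_n(db)=\int g(b)\,h(\Omega(b))\,\nu(db)+F_n\Psi f_g^{(1)}+O_p(\epsilon_n).
\]
The middle term on the right is $O_p(n^{-1/2})$, because its second moment is a constant times $E\omega$.

Taking $g=\one_D$ gives $a(\nu_n)=a(\nu)+O_p(n^{-1/2})$. Now take $g(b)=(b-L(\nu))\one_D(b)$, coordinate by coordinate. The first term on the right vanishes and $f_g^{(1)}=a(\nu)\lambda_\nu$. Therefore
\[
a(\nu_n)\{L(\nu_n)-L(\nu)\}=a(\nu)\,F_n\psi_P+O_p(\epsilon_n).
\]
Division by $a(\nu_n)\ge1/2$ proves \eqref{expansion}. The central limit theorem completes the proof.
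\end{proof}

\begin{remark}\label{remconv}
Suppose that the family of laws of $(x,\,y+w'b)$, $b\in\R^p$, is differentiable in quadratic mean, with nonsingular information matrix $J$. A regression equivariant estimator with a root-$n$ limit law is regular in this family. The convolution theorem (van der Vaart (1998), Theorem 8.8) then gives $\Sigma_P\ge J^{-1}$, so $\Sigma_P$ is nonsingular. In Example \ref{ex}, $\sqrt n\,\hb_n$ thus has a nonsingular centered normal limit for every $\sigma>0$.

The same bound rules out the covariance stated for the LST at the normal model in Theorem 4.1 of Zuo (2022b). For $\alpha=1$ that covariance is about $0.285$ times the LS covariance. \hfill$\blacksquare$
\end{remark}

\subsection{Ties and the threshold \texorpdfstring{$\sqrt n$}{sqrt n}}

High breakdown and equivariance are known to imply an exact fit property (Rousseeuw and Leroy (1987), Chapter 3). We need a version for arbitrary designs.

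\begin{lemma}\label{lemfit}
Let $\tb_n$ be regression and scale equivariant, with shortfall at most $s_n$. If the set $G=\{i:y_i=w_i'\beta\}$ satisfies $\mu(G)>2s_n$, then $\tb_n(Z^{(n)})=\beta$.
\end{lemma}

\begin{proof}
Any list of design vectors of full rank can be extended by one vector so that its value of $d$ increases. To see this, choose a vector $w$ with first coordinate one that lies in no proper subspace spanned by members of the list. Let $u\ne0$. If $w'u\ne0$, then at least $d+1$ vectors of the new list lie outside $u^\perp$. If $w'u=0$, then the old vectors in $u^\perp$ do not span $u^\perp$. Together with one further old vector they still lie in a proper subspace. So at least $d+1$ old vectors lie outside $u^\perp$.

Put $j=|G^c|$. Starting from $G$, add $j$ design vectors in this way and give them responses on $H_\beta$. Put these points in place of the observations outside $G$. The resulting sample $Z^\circ$ has $d(Z^\circ)\ge d(G)+j>2(j+s_n)$.

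For $t>0$, change each response of the original sample to $w_i'\beta+t\,r_i(\beta)$. The new sample differs from $Z^\circ$ in at most $j$ places. By equivariance its estimate is $\beta+t(\tb_n(Z^{(n)})-\beta)$. By \eqref{short} this stays bounded as $t\to\infty$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thneg}
Let $\tb_n$ be regression and scale equivariant, with shortfall at most $s_n$. Suppose that $s_n\le K\sqrt n$ along a subsequence. Then for every tie $P$ and every $\beta\in\cB(P)$,
\[
\liminf\Pr(\tb_n=\beta)>0
\]
along that subsequence. Hence there are no constants $\theta_n$ for which $\tb_n-\theta_n\to0$ in probability.
\end{theorem}

\begin{proof}
Put $H=H_\beta$ and $q=P(H^c)$. By Lemma \ref{lemmar}, $q=d_P(H)\ge d_P/2>0$. Also $q=d_P(H)\le P(H)=1-q$. Let $G=\{i:z_i\in H\}$. Its size $N$ is binomial with parameters $n$ and $1-q$.

Given $G$, the observations in $G$ are i.i.d.\ from $P(\cdot\mid H)$, and $d_{P(\cdot\mid H)}=q/(1-q)$. By \eqref{lip}, \eqref{vc} and Markov's inequality, with conditional probability at least $1/2$ we have $d(G)\ge Nq/(1-q)-2C_p\sqrt n$. On this event
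\[
\mu(G)=d(G)-(n-N)\ge\frac{N-n(1-q)}{1-q}-2C_p\sqrt n .
\]
By the central limit theorem, the probability that the right side exceeds $2K\sqrt n$ has a positive limit. Lemma \ref{lemfit} gives the first assertion. The second follows because $\cB(P)$ contains two distinct vectors.
\end{proof}

\begin{theorem}\label{thall}
If $s_n/\sqrt n\to\infty$, there is an equivariant estimator $\tb_n$ with shortfall at most $s_n$ such that $\sqrt n(\tb_n-T(P))$ has a centered normal limit for every $P\in\cP$. The limiting covariance is $\Sigma_P$ when $P$ is not a tie, and zero when $P$ is a tie.
\end{theorem}

\begin{proof}
We modify $\hb_n$ in the manner of Hodges. Put $t_n=\min(s_n,n^{2/3})$. Let $\cB_n$ be the set of $\beta$ for which $G_\beta=\{i:z_i\in H_\beta\}$ has full rank and $\mu(G_\beta)\ge-t_n$. This set is finite. Let $\tb_n$ be its average if it has at least two elements, and let $\tb_n=\hb_n$ otherwise. This estimator is equivariant.

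Replace $j$ observations, where $2(j+s_n)<d(Z^{(n)})$. In the new sample the set $G_0$ of untouched indices has $\mu(G_0)\ge d(Z^{(n)})-2j>t_n$. By \eqref{key}, $G_0\cap G_\beta$ has full rank for each $\beta$ in the new set $\cB_n$. So $\beta$ is the exact fit to $p$ original observations with linearly independent design vectors. There are only finitely many such fits. Together with Theorem \ref{thbp}, this shows that the shortfall is at most $s_n$.

Under $P\in\cP$ we have $\Delta(P_n,P)=o_p(t_n/n)$ by \eqref{vc}, and $t_n/n\to0$. By \eqref{lip} and Lemma \ref{lemmar}(i) and (ii), $\cB_n=\cB(P)$ with probability tending to one. On this event $\tb_n=T(P)$ if $P$ is a tie, and $\tb_n=\hb_n$ if it is not. Now apply Theorem \ref{thclt}.
\end{proof}

\begin{remark}
(i) If $x$ has a density, then almost surely the sample $Z^\circ$ in Lemma \ref{lemfit} has its design vectors in general position. For such ties, Theorem \ref{thneg} needs the bound on the shortfall only at these designs.

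(ii) The irregularity at ties in Theorem \ref{thall} cannot be avoided when $s_n=o(n)$. Let $P$ be a tie and $\beta\in\cB(P)$. For any $0<\ep<1$, the hyperplane $H_\beta$ has positive margin under $(1-\ep)P+\ep P(\cdot\mid H_\beta)$. By Lemma \ref{lemfit}, the estimator converges to $\beta$ at that law. So its limit is discontinuous at $P$.

(iii) Scale equivariance cannot be dropped from Theorem \ref{thneg}. For $p=1$, the root of $\sum_i\tanh(y_i-\beta)=0$ attains \eqref{bound} and is asymptotically normal at every law. \hfill$\blacksquare$
\end{remark}

\section{Inference procedures}

The LST was proposed in order to reduce the variability of the LTS. We first check that the properties above can be had with almost no loss of precision relative to LS.

\begin{theorem}\label{theff}
For each $\eta>0$ there is a value of $k$, depending only on $p$, $h$ and $\eta$, with the following property. Let $P\in\cP$ follow \eqref{model} with $E\|x\|^2<\infty$. Let $e$ be independent of $x$, with a symmetric density and finite variance $\sigma^2$. Then $T(P)=\beta_0$, and for all sufficiently large $m_0$,
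\[
\Sigma_P\le(1+\eta)\,\Sigma_{ls},\qquad \Sigma_{ls}=\sigma^2(Eww')^{-1}.
\]
One value of $m_0$ serves all nonsingular jointly normal laws of $(x,y)$.
\end{theorem}

\begin{proof}
Theorem \ref{theq} gives $T(P)=\beta_0$. Fix $k$ and let $m_0\to\infty$. Since $P(H_\beta)=0$ for all $\beta$, the set $\cB(P)$ is empty. The LS fit is consistent, so Theorem \ref{thstop}(ii) gives $\Pr(\tau=m_0)\to1$. Hence the law $\tilde\nu$ of $\sqrt{m_0}(B-\beta_0)$ converges weakly to $\Gamma=\cN(0,\Sigma_{ls})$. By affine invariance of $\ell$,
\[
\lambda_{\nu_P}(b)=m_0^{-1/2}\lambda_{\tilde\nu}\big(\sqrt{m_0}(b-\beta_0)\big).
\]
In particular $\|\lambda_{\nu_P}\|_\infty=O(m_0^{-1/2})$.

Let $v$ be a unit vector and $g_i(z)=E[v'\lambda_{\nu_P}(B)\mid z_i=z]$, so that $v'\psi_P=\sum_ig_i$. By Theorem \ref{thstop}(i),
\[
\sum_{i>m_0}\|g_i\|_\infty\le2\|\lambda_{\nu_P}\|_\infty\sum_{m\ge m_0}\Pr(\tau>m)\to0 .
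\]
The variables $g_i(z_i)$ are projections of $v'\lambda_{\nu_P}(B)$ onto mutually orthogonal subspaces. The inequalities of Cauchy--Schwarz and Bessel give
\[
P\Big(\sum_{i\le m_0}g_i\Big)^2\le m_0\sum_{i\le m_0}Pg_i^2\le m_0E\big(v'\lambda_{\nu_P}(B)\big)^2=\int(v'\lambda_{\tilde\nu})^2\,d\tilde\nu .
\]
The function $\ell$ is continuous wherever its last $k-1$ arguments affinely span $\R^p$, which they do almost surely under $\Gamma^{k-1}$. Use a Skorokhod representation of $\tilde\nu\to\Gamma$ and bounded convergence. Whenever $\tilde b\to b$, we obtain in turn $\Omega(\tilde b,\tilde\nu)\to\Omega(b,\Gamma)$, $a(\tilde\nu)\to a(\Gamma)$, $L(\tilde\nu)\to L(\Gamma)$ and $\lambda_{\tilde\nu}(\tilde b)\to\lambda_\Gamma(b)$. Lemma \ref{lemL} supplies the uniform bounds. Therefore
\[
\int\lambda_{\tilde\nu}\lambda_{\tilde\nu}'\,d\tilde\nu\to\int\lambda_\Gamma\lambda_\Gamma'\,d\Gamma=c_k\Sigma_{ls}.
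\]
The last equality follows from affine invariance, with $c_k$ depending only on $k$, $p$ and $h$.

It remains to show that $c_k\to1$ as $k\to\infty$. Take $\Gamma=\cN(0,I)$, so that $L(\Gamma)=0$, and put $\bar b=(1,b')'$. With probability tending to one, $\sum_{j\le k}\bar b_j\bar b_j'\ge(k/2)I$, and then $\ell\le2(1+\|b\|^2)/k$. So for large $k$ we have $\Omega(b,\Gamma)\le1/4$ on $\{\|b\|^2\le k/16\}$. On this set $h(\Omega)=1$ and $\dot h(\Omega)=0$. Thus $a(\Gamma)\to1$, and the second term in \eqref{lambda} has norm at most
\[
k\|\dot h\|_\infty\int_{\|c\|^2>k/16}\|c\|\,\Gamma(dc)\to0 .
\]
So $\lambda_\Gamma(b)-b\to0$ in $L^2(\Gamma)$, and $c_k\to1$. Choose $k$ with $c_k<1+\eta$. The final assertion follows from equivariance.
\end{proof}

\noindent\textbf{Confidence regions and tests.}
Zuo (2022b) proposed confidence regions obtained by trimming the least deep bootstrap estimates, and left open the treatment of an unknown error variance and of hypothesis tests. Regions of this kind go back to Yeh and Singh (1997). For $\hb_n$ they are valid without any model for the errors. The halfspace depth $\mathrm{HD}(t,\Lambda)$ of a point $t$ is the infimum of the $\Lambda$-probabilities of the closed halfspaces that contain $t$.

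\begin{theorem}\label{thboot}
Let $P\in\cP$ not be a tie, and put $\hb_n^*=T(P_n^*)$.
\begin{itemize}
\item[(i)] The conditional law of $\sqrt n(\hb_n^*-\hb_n)$ given the data converges weakly to $\cN(0,\Sigma_P)$, in probability.
\item[(ii)] Let $M$ be a $q\times p$ matrix with $M\Sigma_PM'$ nonsingular, and let $0<\gamma<1$. Let $\Lambda_n$ be the conditional law of $M\hb_n^*$, and $c_n$ a conditional $\gamma$-quantile of $\mathrm{HD}(M\hb_n^*,\Lambda_n)$. Then the region $\{t:\mathrm{HD}(t,\Lambda_n)\ge c_n\}$ contains $MT(P)$ with probability tending to $1-\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{expansion}, $\sqrt n(\hb_n^*-\hb_n)=\sqrt n(P_n^*-P_n)\psi_P+o_p(1)$. By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. The bootstrap central limit theorem for means (Bickel and Freedman (1981)) applies to the bounded function $\psi_P$.

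(ii) Depth is affine invariant, so we may use the coordinate $s=\sqrt n(M\Sigma_PM')^{-1/2}(t-M\hb_n)$. In this coordinate $\Lambda_n$ converges to $\cN(0,I_q)$. Weak convergence to this law is uniform over halfspaces (Ranga Rao (1962)). So the depth converges uniformly to $\Phi(-\|s\|)$, in probability, where $\Phi$ is the standard normal distribution function. It follows that $c_n\to\Phi(-r)$, where $r^2$ is the $(1-\gamma)$-quantile of $\chi^2_q$. By Theorem \ref{thclt}, the value of $\|s\|^2$ at $t=MT(P)$ converges in law to $\chi_q^2$.
\end{proof}

Rejecting the hypothesis $MT(P)=t_0$ when $t_0$ lies outside this region gives a test of asymptotic level $\gamma$. Remark \ref{remconv} gives a sufficient condition for $\Sigma_P$ to be nonsingular.

\section{Concluding remarks}

For i.i.d.\ sampling from nondegenerate laws in fixed dimension, the ties are the only obstacle to combining equivariance, maximal breakdown and asymptotic normality. Heavy tails, atoms, discrete covariates and competing noisy regressions are not obstacles. Removing the last exception costs a number of observations in the breakdown point that must grow faster than $\sqrt n$, and any such number suffices. In particular, the combination of properties sought in Zuo (2022b) is attainable, although not by the LST. One can have an asymptotic breakdown point of $50\%$ at designs in general position together with asymptotic normality under a rank condition alone.

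The results have limits. The convergence is established for each fixed law, and its constants depend on that law. The target $T(P)$ has been identified with $\beta_0$ only for errors that are symmetric given $x$. The value of $m_0$ required by \eqref{m0} is far too large for practice, and stage $m$ refers to all subsets of $m$ observations. It remains open whether a fast algorithm can have the same guarantees, and what the corresponding theory is when $p$ grows with $n$.

\end{document}
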